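# Elementary proofs for Wasserstein geodesic PCA of Gaussian distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Vesseron, Cazelles, Le Brigant and Klein proved that the first Wasserstein principal geodesic of univariate Gaussian data consists of Gaussian distributions. We obtain this result by splitting a monotone map into its even and odd parts, with no projection onto the Gaussian family and no covariance inequality. We also reprove their two other principal propositions without differential geometry. The lifting to invertible matrices follows from the equality case of the triangle inequality. The expansion of the distortion of tangent PCA follows from an exact formula. Finally, we show that the univariate result fails in every dimension $d\ge2$, which answers a question they left open.

## 1 Introduction

Let $\nu_1,\dots,\nu_n$ be absolutely continuous (a.c.) probability measures on $\mathbb R^d$ with finite second moments. Geodesic principal component analysis (GPCA) summarizes them by a Wasserstein geodesic $t\mapsto\mu(t)$ that minimizes

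$$
C(\mu)=\sum_{i=1}^n\inf_t W_2^2(\mu(t),\nu_i).\tag{1}
$$

For Gaussian data, one would like to search only among Gaussian geodesics, to carry out the search with matrices, and to know what is lost by linearizing.

Vesseron et al. (2026), cited below as [VCLK], address these three points in their Propositions 5, 3 and 4 respectively. None is labelled a theorem. We treat Proposition 5 as the main one, since it is the result that their introduction announces as proved, and we give simpler proofs of all three.

**Related works.** Criterion (1) comes from Huckemann et al. (2010). On the real line, Bigot et al. (2017) reduce GPCA to PCA in a convex subset of a Hilbert space. Their Proposition 3.5 identifies the solution with ordinary PCA when the projected data stay in that subset. To avoid such a condition, [VCLK] project a candidate geodesic onto the plane of Gaussian quantile functions. They then use a covariance inequality for monotone functions (Schmidt, 2014) to show that the projection is admissible. We know of no other proof of their result.

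The lifting in [VCLK] rests on a description of Bures–Wasserstein geodesics by Riemannian submersions (Takatsu, 2011; Bhatia et al., 2019). Thanwerdas and Pennec (2022) describe these geodesics in full, including singular covariances. The distortion estimate in [VCLK] combines the curvature tensor with a fourth-order expansion of the squared Riemannian distance.

Our matrix tools are classical. The Procrustes formula is Theorem 1 of Bhatia et al. (2019), and we reprove it. Lifting a shortest path through equality in the triangle inequality is a standard metric argument; compare Ambrosio et al. (2008, Section 7.2). Evaluating the $2\times2$ Bures distance by traces and determinants goes back to Hübner (1992).

**Main contributions.** Our proof of the univariate result writes (1) as an average over $z\in\mathbb R$ of two least-squares criteria that do not depend on $z$. Their minimizers therefore do not depend on $z$ either, and this says that the geodesic is Gaussian. The only input from optimal transport is the quantile formula for $W_2$.

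The other two proofs start from the formula for the Bures–Wasserstein distance and use only linear algebra. No lemma of [VCLK] is used. The counterexample in dimension $d\ge2$ is a complement, and the three proofs do not depend on it.

**Organization of the paper.** Section 2 fixes notation. Sections 3 and 4 state the results for univariate Gaussians and for covariance matrices. Section 5 compares the arguments with the earlier ones. The proofs are in Appendices A to C.

## 2 Background

A geodesic is a curve with $W_2(\mu(s),\mu(t))=v|s-t|$ for some constant $v\ge0$. In (1) we take geodesics on compact intervals. This does not change the infimum, and it ensures that each $\nu_i$ has a closest point $\mu(t_i)$. Gaussian distributions are always non-degenerate.

**The Wasserstein distance on the line.** Let $Z$ be standard normal, with distribution function $\Phi$. An a.c. measure $\mu$ is the law of $T_\mu(Z)$, where $T_\mu=F_\mu^{-1}\circ\Phi$ is strictly increasing. The quantile formula (Villani, 2003, Theorem 2.18) reads

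$$
W_2^2(\mu,\nu)=\mathbb E\,\big(T_\mu(Z)-T_\nu(Z)\big)^2.\tag{2}
$$

Shortest paths in a Hilbert space are segments, so a geodesic on $[0,1]$ is represented by $T_t=(1-t)T_0+tT_1$. The measure $\mathcal N(m,\sigma^2)$ is represented by $z\mapsto m+\sigma z$. In particular, $\mathcal N(M(t),S(t)^2)$ is a geodesic whenever $M$ and $S$ are affine in $t$ and $S>0$.

**The Bures–Wasserstein distance.** We identify a centered Gaussian with its covariance, an element of the set $S_d^{++}$ of symmetric positive definite (SPD) matrices. The distance $W_2$ becomes (Bhatia et al., 2019, Section 3)

$$
BW_2^2(\Sigma,\Sigma')=\operatorname{tr}\Sigma+\operatorname{tr}\Sigma'-2\operatorname{tr}\big(\Sigma^{1/2}\Sigma'\Sigma^{1/2}\big)^{1/2}.\tag{3}
$$

Matrices carry the Frobenius inner product and norm. For $A\in GL_d$, put $\pi(A)=AA^\top$, and let $\operatorname{Hor}_A$ be the set of matrices $X$ for which $A^\top X$ is symmetric.

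Tangent PCA at $\bar\Sigma$ replaces (3) by $BW_{2,\bar\Sigma}(\Sigma,\Sigma')=\|(T-T')\bar\Sigma^{1/2}\|$. Here $T$ and $T'$ are the SPD matrices with $T\bar\Sigma T=\Sigma$ and $T'\bar\Sigma T'=\Sigma'$. When $\bar\Sigma$ is a multiple of the identity, this is

$$
BW_{2,\bar\Sigma}(\Sigma,\Sigma')=\|\Sigma^{1/2}-\Sigma'^{1/2}\|.\tag{4}
$$

## 3 Geodesic PCA on univariate Gaussian distributions

**The first component is Gaussian.** The main result is proved in Appendix A.

**Proposition 1** ([VCLK], Proposition 5). *Let $\nu_i=\mathcal N(m_i,\sigma_i^2)$, $1\le i\le n$. The infimum of (1) over geodesics of a.c. measures equals its infimum over Gaussian geodesics. If the $\nu_i$ are not all equal, every minimizer $t\in[0,1]\mapsto\mu(t)$ is Gaussian at every $t\in[0,1]$.*

The condition on the data is implicit in [VCLK] and is necessary. If all the $\nu_i$ coincide, every geodesic through them has cost zero, whether or not it is Gaussian.

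**On higher dimensions.** [VCLK] ask whether Proposition 1 extends to $\mathbb R^d$. Appendix C shows that it does not.

**Proposition 2.** *Let $d\ge2$ and $\nu_i=\mathcal N(0,\Sigma_i)$ for $i=1,2,3$. Suppose that $\Sigma_1=I$, and that $\Sigma_2,\Sigma_3$ do not commute and are sufficiently close to $4I$ and $9I$ respectively. Then the infimum of (1) over geodesics of a.c. measures is strictly smaller than its infimum over Gaussian geodesics.*

## 4 Geodesic PCA on covariance matrices

The data are now $\Sigma_1,\dots,\Sigma_n\in S_d^{++}$, and geodesics are taken in $S_d^{++}$. The proofs are in Appendix B.

**Lifting the first component.** For $A\in GL_d$ and a unit vector $X\in\operatorname{Hor}_A$, let $I_{A,X}$ be the largest open interval around $0$ on which $A+tX$ is invertible. As in [VCLK, Appendix D.1], fix $\varepsilon>0$ and let $p_{A,X}$ clip real numbers to the closed interval

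$$
J_{A,X}=\{t:(t-\varepsilon,t+\varepsilon)\subset I_{A,X}\}.
$$

Pairs $(A,X)$ for which this interval is empty are discarded. The lifted problem is to minimize

$$
F(A,X,Q)=\sum_{i=1}^n\big\|A+p_{A,X}(t_i)X-\Sigma_i^{1/2}Q_i\big\|^2,\qquad t_i=\langle\Sigma_i^{1/2}Q_i-A,X\rangle,\tag{5}
$$

over these pairs and over $Q_1,\dots,Q_n\in SO_d$. We say that a unit-speed geodesic on $[u,v]$ has *margin* $\varepsilon$ if it extends to a geodesic on $(u-\varepsilon,v+\varepsilon)$.

**Proposition 3** ([VCLK], Proposition 3). *Let $(A,X,Q)$ minimize (5), and let $t_{\min},t_{\max}$ be the smallest and largest of the times $p_{A,X}(t_i)$. Then $t\in[t_{\min},t_{\max}]\mapsto\pi(A+tX)$ minimizes (1) among geodesics of margin $\varepsilon$. If (1) has a minimizer in $S_d^{++}$ and $\varepsilon$ is small enough, this curve minimizes (1) among all geodesics of $S_d^{++}$.*

[VCLK] leave the role of $\varepsilon$ implicit in their statement, but their proof also compares only clipped geodesics. Appendix B.1 shows that $\varepsilon$ must indeed be small relative to the data.

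**The distortion of tangent PCA.** Let $P_\theta$ be the plane rotation of angle $\theta$.

**Proposition 4** (exact form of [VCLK], Proposition 4). *Let $\Sigma\in S_2^{++}$ have eigenvalues $a^2,b^2$ with $a,b>0$, and suppose that $\Sigma'=P_\theta\Sigma P_\theta^\top$ differs from $\Sigma$. Put $\bar\Sigma=((a+b)/2)^2I$ and $r=(a-b)/(a+b)$. Then*

$$
\kappa:=\frac{BW_2^2(\Sigma,\Sigma')}{BW_{2,\bar\Sigma}^2(\Sigma,\Sigma')}=\frac{2}{1+r^2+\sqrt{(1+r^2)^2-4r^2\sin^2\theta}},\tag{6}
$$

*and $|\kappa-(1-r^2\cos^2\theta)|\le r^4$.*

The last inequality is the expansion of [VCLK], with the explicit bound $(a-b)^4/(a+b)^4$ in place of $O((a-b)^4)$.

## 5 Discussion

The earlier proof of Proposition 1 is already short, and it also starts from (2). Its substantive step is to show that the projected curve has positive scale. In our proof the scales are chord slopes of an increasing function, so they are positive by definition. Uniqueness of a least-squares fit then gives the conclusion at all times at once. Comparing costs after a projection gives it only at the times $t_i$, and needs a further step.

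The saving is larger for Propositions 3 and 4. Their proofs need no Riemannian metric, submersion theorem, Sylvester equation or curvature tensor. Formula (6) also holds near the boundary of the cone, where $|r|$ is close to $1$ and an expansion around $a=b$ does not apply.

By Proposition 2, restricting GPCA to Gaussian geodesics changes the problem when $d\ge2$. We do not determine the size of the gap, or whether the unrestricted infimum is attained by a.c. measures.

## References

- L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd edition. Birkhäuser, 2008.
- R. Bhatia, T. Jain and Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. *Expositiones Mathematicae* 37, 2019. arXiv:1712.01504.
- J. Bigot, R. Gouet, T. Klein and A. López. Geodesic PCA in the Wasserstein space by convex PCA. *Ann. Inst. H. Poincaré Probab. Statist.* 53, 2017. Numbering as in arXiv:1307.7721.
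- M. Hübner. Explicit computation of the Bures distance for density matrices. *Physics Letters A* 163, 1992.
- S. Huckemann, T. Hotz and A. Munk. Intrinsic shape analysis: geodesic PCA for Riemannian manifolds modulo isometric Lie group actions. *Statistica Sinica* 20, 2010.
- R. J. McCann. A convexity principle for interacting gases. *Advances in Mathematics* 128, 1997.
- K. D. Schmidt. On inequalities for moments and the covariance of monotone functions. *Insurance: Mathematics and Economics* 55, 2014.
- A. Takatsu. Wasserstein geometry of Gaussian measures. *Osaka Journal of Mathematics* 48, 2011.
- Y. Thanwerdas and X. Pennec. Bures–Wasserstein minimizing geodesics between covariance matrices of different ranks. arXiv:2204.09928, 2022.
- [VCLK] N. Vesseron, E. Cazelles, A. Le Brigant and T. Klein. On the Wasserstein Geodesic Principal Component Analysis of probability measures. *ICLR*, 2026. arXiv:2506.04480.
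- C. Villani. *Topics in Optimal Transportation*. American Mathematical Society, 2003.

## A Proof for univariate Gaussian distributions

**Proof of Proposition 1.** Let $\mu$ be a geodesic on $[0,1]$, represented by the maps $T_t$, and let $\mu(t_i)$ be a point closest to $\nu_i$. For affine functions $M$ and $S>0$ on $[0,1]$, put

$$
f(M)=\sum_i(M(t_i)-m_i)^2,\qquad g(S)=\sum_i(S(t_i)-\sigma_i)^2.
$$

The Gaussian geodesic $\mathcal N(M(t),S(t)^2)$ costs at most $f(M)+g(S)$.

For $z\ne0$, write $T_t(z)=M_z(t)+zS_z(t)$, where

$$
M_z(t)=\frac{T_t(z)+T_t(-z)}2,\qquad S_z(t)=\frac{T_t(z)-T_t(-z)}{2z}>0.
$$

Both functions are affine in $t$ and even in $z$. The residual $T_{t_i}(z)-m_i-\sigma_iz$ thus has even part $M_z(t_i)-m_i$ and odd part $z(S_z(t_i)-\sigma_i)$. The product of these parts has mean zero, so (2) gives

$$
C(\mu)=\mathbb E\big[f(M_Z)+Z^2g(S_Z)\big]\ \ge\ \inf f+\inf g.\tag{7}
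$$

The right side is at least the infimum over Gaussian geodesics, so the two infima agree.

If $\mu$ is a minimizer, (7) is an equality. Almost surely, then, $M_Z$ minimizes $f$ and $S_Z$ minimizes $g$. Let $(M,S)$ be one pair of minimizers.

The $t_i$ are not all equal. Otherwise $C(\mu)=\sum_iW_2^2(\gamma,\nu_i)$ for $\gamma=\mathcal N(M(t_1),S(t_1)^2)$, and the geodesic from $\gamma$ to a datum $\nu_j\ne\gamma$ would cost less.

Hence $f$ and $g$ are strictly convex, and their minimizers are unique. So $T_t(Z)=M(t)+S(t)Z$ almost surely, and $\mu(t)=\mathcal N(M(t),S(t)^2)$ for every $t\in[0,1]$. ∎

## B Proofs for covariance matrices

### B.1 The lifted problem

Call $A,B\in GL_d$ *aligned* if $A^\top B$ is SPD.

**Lemma 1** (Procrustes formula). *For $A,B\in GL_d$ we have $BW_2(\pi(A),\pi(B))\le\|A-B\|$, with equality exactly when $A$ and $B$ are aligned. For each $\Sigma'\in S_d^{++}$, there is a unique orthogonal $Q$ for which $\Sigma'^{1/2}Q$ is aligned with $A$. If $\det A>0$, then $Q\in SO_d$.*

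*Proof.* Let $\Sigma=\pi(A)$ and $\Sigma'=\pi(B)$. Take a singular value decomposition $A^\top B=\sum_j\lambda_ju_jv_j^\top$. The $\lambda_j^2$ are the eigenvalues of $A^\top\Sigma'A$. They are also those of $\Sigma^{1/2}\Sigma'\Sigma^{1/2}$, because $\Sigma^{-1/2}A$ is orthogonal. By (3),

$$
\|A-B\|^2-BW_2^2(\Sigma,\Sigma')=2\sum_j\lambda_j-2\operatorname{tr}(A^\top B)=\sum_j\lambda_j\|u_j-v_j\|^2.
$$

This proves the first claim. The others follow from the polar decomposition $A^\top\Sigma'^{1/2}=PQ^\top$, with $P$ SPD and $Q$ orthogonal. ∎

**Lemma 2.** *Up to a shift of time, the unit-speed geodesics of $S_d^{++}$ are exactly the curves $\pi(A+tX)$ on subintervals of $I_{A,X}$, with $X\in\operatorname{Hor}_A$ and $\|X\|=1$. One can always take $\det A>0$.*

*Proof.* For $s,t\in I_{A,X}$, the matrix

$$
(A+sX)^\top(A+tX)=A^\top A+(s+t)A^\top X+st\,X^\top X
$$

is symmetric and invertible. It is positive definite at $s=t=0$, hence for all $s,t\in I_{A,X}$ by continuity. By Lemma 1, $\pi(A+tX)$ is a unit-speed geodesic.

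Conversely, let $\Sigma(t)$ be a unit-speed geodesic with $0$ interior to its domain. Put $A=\Sigma(0)^{1/2}$, and let $B_t$ be aligned with $A$ and satisfy $\pi(B_t)=\Sigma(t)$. For $s<0<t$, Lemma 1 gives

$$
t-s\le\|B_t-B_s\|\le\|B_t-A\|+\|A-B_s\|=t-s.
$$

Equality in the triangle inequality forces the unit vectors $(B_t-A)/t$ and $(B_s-A)/s$ to coincide. So $B_t=A+tX$ for a single unit vector $X$. Finally, $A^\top X$ is symmetric because $A^\top B_t$ is. ∎

Allowing locally minimizing curves would add no geodesics. Such a curve is locally polynomial by Lemma 2, so it agrees with a single $\pi(A+tX)$ throughout.

**Proof of Proposition 3.** The curve $\gamma$ in the statement has margin $\varepsilon$ by Lemma 2, and $C(\gamma)\le F(A,X,Q)$ by Lemma 1.

Let $\gamma'$ be any geodesic of margin $\varepsilon$, with $\gamma'(s_i)$ closest to $\Sigma_i$. Apply Lemma 2 to its extension to write $\gamma'(t)=\pi(A'+tX')$, with $\det A'>0$ and $s_i\in J_{A',X'}$. By continuity, $\det(A'+s_iX')>0$. Lemma 1 therefore provides $Q_i'\in SO_d$ such that

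$$
C(\gamma')=\sum_i\|A'+s_iX'-\Sigma_i^{1/2}Q_i'\|^2\ \ge\ F(A',X',Q')\ \ge\ F(A,X,Q)\ \ge\ C(\gamma).
$$

The first inequality holds because the clipped time minimizes each summand over $J_{A',X'}$.

For the last assertion, the intervals $I_{A',X'}$ are open, so a minimizer of (1) has some positive margin. It can serve as $\gamma'$ for every smaller $\varepsilon$. ∎

**On the size of $\varepsilon$.** Take $\Sigma_1=\delta^2\operatorname{diag}(1,4)$ and $\Sigma_2=\delta^2\operatorname{diag}(4,1)$. The minimum of (1) is zero. By Lemmas 1 and 2, the only maximal geodesic through both data is $\delta^2\operatorname{diag}(s^2,(3-s)^2)$, $0<s<3$, which has length $3\sqrt2\,\delta$. If this length is less than $2\varepsilon$, no line admitted in (5) carries a minimizer of (1).

### B.2 The distortion formula

**Proof of Proposition 4.** A symmetric $2\times2$ matrix $D$ with eigenvalues $x,y$ satisfies

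$$
\operatorname{tr}(DP_\theta DP_\theta^\top)=x^2+y^2-(x-y)^2\sin^2\theta.
$$

Taking $D=\Sigma^{1/2}$ and using (4), we get $BW_{2,\bar\Sigma}^2(\Sigma,\Sigma')=2(a-b)^2\sin^2\theta$.

Let $N=(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}$ and $\tau=\operatorname{tr}N$. Taking $D=\Sigma$, we get

$$
\tau^2=\operatorname{tr}(N^2)+2\det N=\operatorname{tr}(\Sigma\Sigma')+2a^2b^2=(a^2+b^2)^2-(a^2-b^2)^2\sin^2\theta.
$$

By (3),

$$
\kappa=\frac{a^2+b^2-\tau}{(a-b)^2\sin^2\theta}=\frac{(a+b)^2}{a^2+b^2+\tau}.
$$

This is (6), since $a^2+b^2=\tfrac12(a+b)^2(1+r^2)$ and $a^2-b^2=(a+b)^2r$.

For the explicit remainder, put $s=\sin^2\theta$. The square root in (6) is at least $1-r^2$, so $0<\kappa\le1$. Isolating that root and squaring gives $1-\kappa=r^2\kappa(1-s\kappa)\le r^2$. Therefore

$$
|\kappa-1+r^2(1-s)|=r^2(1-\kappa)\,|1-s(1+\kappa)|\le r^4.\qquad∎
$$

## C A counterexample in higher dimension

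We use three standard facts. For the first two, see McCann (1997) and Villani (2003).

1. Let $\mu_0$ be a.c. with finite second moment, and let $u$ be convex with $\nabla u\in L^2(\mu_0)$. Then $\nabla u$ is an optimal map, and $((1-t)\operatorname{id}+t\nabla u)_\#\mu_0$ is the unique geodesic between its endpoints.
2. The optimal map between two Gaussians is affine, with SPD linear part.
3. (Riemann–Lebesgue lemma.) Let $U$ have a density, let $G(U)$ be integrable, let $e$ be a unit vector, and let $w$ be continuous and periodic with mean $\bar w$. Then $\mathbb E[G(U)\,w(k\,e\cdot U)]\to\bar w\,\mathbb E\,G(U)$ as $k\to\infty$.

The idea is to make position and velocity oscillate at the same frequency. As is familiar from the theory of weak convergence, two oscillations of mean zero can interact to produce a non-zero mean.

**Proof of Proposition 2.**

*Step 1: a best Gaussian geodesic exists.* Let $\eta$ be the cost of $s\in[1,3]\mapsto\mathcal N(0,s^2I)$. It tends to zero as $(\Sigma_2,\Sigma_3)\to(4I,9I)$.

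Cut a Gaussian geodesic of cost at most $\eta$ at its first and last projection times. Its cost is unchanged, and each endpoint is now within $\sqrt\eta$ of a datum. For small $\eta$, these endpoints range over a compact set of non-degenerate Gaussians. The cost is continuous in the endpoints, so a best Gaussian geodesic $\mu$ exists. We parametrize it by $[0,1]$.

Its projection times $t_1,t_2,t_3$ are distinct. Indeed, $t_i=t_j$ with $i\neq j$ would give $\eta\ge\frac12W_2^2(\nu_i,\nu_j)$, which fails for small $\eta$.

Suppose, for a contradiction, that $\mu$ is also optimal among geodesics of a.c. measures.

*Step 2: the residuals satisfy the normal equations of linear regression.* Write $\mu(t)$ as the law of $U_t=U+t\nabla h(U)$, where $U$ is Gaussian and $h$ is quadratic, with Hessian $H$ such that $I+H$ is SPD. Let $Y_i\sim\nu_i$ be the optimal affine image of $U_{t_i}$, and put $R_i=Y_i-U_{t_i}$.

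Fix a unit vector $e$ and a smooth compactly supported function $\chi$ with $\sup|\chi|<\lambda_{\min}(I+H)$. Define

$$
\varphi_k(x)=x+\frac{\sin(k\,e\cdot x)}{2k}\,e,\qquad h_k(x)=h(x)+\frac{\chi(x)\sin(k\,e\cdot x)}{k^2}.
$$

The map $\varphi_k$ is a diffeomorphism. The Hessian of $h_k$ is $H-\chi(x)\sin(k\,e\cdot x)ee^\top+O(1/k)$, so $I+\nabla^2h_k$ is uniformly positive definite for large $k$. The laws of

$$
U_t^k=\varphi_k(U)+t\nabla h_k(\varphi_k(U)),\qquad 0\le t\le1,
$$

therefore form a geodesic $\mu_k$ of a.c. measures. With $\omega=k\,e\cdot U$, we have, uniformly in $U$ and $t$,

$$
k(U_t^k-U_t)=\tfrac12\sin\omega\,(I+tH)e+t\,\chi(U)\cos\big(\omega+\tfrac12\sin\omega\big)\,e+O(1/k).
$$

Over a period, $\sin\omega$ has mean zero, whereas $\cos(\omega+\frac12\sin\omega)$ has mean

$$
\beta=-\frac1{2\pi}\int_0^{2\pi}\sin\omega\,\sin\big(\tfrac12\sin\omega\big)\,d\omega<0.
$$

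Expanding the squares and applying the Riemann–Lebesgue lemma gives

$$
C(\mu)\le C(\mu_k)\le\sum_i\mathbb E\|Y_i-U_{t_i}^k\|^2=C(\mu)-\frac{2\beta}{k}\,\mathbb E\Big[\chi(U)\,e\cdot\sum_it_iR_i\Big]+o(1/k).
$$

We may replace $\chi$ by $-\chi$, so the last expectation vanishes. The $R_i$ are functions of $U$, and $e$ and $\chi$ are arbitrary up to scale. Hence $\sum_it_iR_i=0$ almost surely. Reversing time gives $\sum_i(1-t_i)R_i=0$.

*Step 3: the covariances commute.* Write $U$ as an invertible affine image of a standard Gaussian vector $Z$. Let $A_t=(I+tH)A_0$ and $B_i$ be the linear parts of $U_t$ and $Y_i$ as functions of $Z$. Then $B_iB_i^\top=\Sigma_i$. All the matrices $A_s^\top A_t$ are symmetric, and so is each $A_{t_i}^\top B_i$ by fact 2.

The two relations from Step 2 imply that, for some matrix $D$,

$$
B_i=A_{t_i}+c_iD,\qquad(c_1,c_2,c_3)=(t_2-t_3,\ t_3-t_1,\ t_1-t_2).
$$

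No $c_i$ vanishes, so each $A_{t_i}^\top D$ is symmetric. Expanding the products shows that every $B_i^\top B_j$ is symmetric.

Since $\Sigma_1=I$, an orthogonal change of $Z$ makes $B_1=I$. Then $B_2$, $B_3$ and $B_2B_3$ are symmetric, so $B_2$ and $B_3$ commute. Hence $\Sigma_2=B_2^2$ and $\Sigma_3=B_3^2$ commute, contrary to the hypothesis. ∎
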